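# When does the center-Lipschitz constant suffice in the Kantorovich condition?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $l$ and $l_0$ be the Lipschitz and center-Lipschitz constants of $F'(x)$, and let $\eta$ bound the first Newton step. We ask how far the ratio $l/l_0$ may exceed 1 before the Kantorovich condition $2l\eta\le1$ can no longer be replaced by $2l_0\eta\le1$. The answer depends on the geometry of the space. On the real line, the replacement is valid exactly when $l/l_0<3+\sqrt{10}$. In Hilbert spaces it is valid when $l/l_0\le\kappa_0$, where $\kappa_0>1$ is an absolute constant. In $\mathbb R^3$ with the maximum norm, and hence in $C[0,1]$, it fails for every ratio greater than 1.

**Keywords:** Newton method, Kantorovich theorem, center-Lipschitz condition, first integral, Hilbert space, maximum norm.

## 1 Introduction

Let $X,Y$ be real Banach spaces, and let $F:D_F\subseteq X\to Y$ be continuously differentiable on the open set $D_F$. The Newton method for the equation $F(x)=0$ is

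$$x_{k+1}=T(x_k),\qquad T(x)=x-F'(x)^{-1}F(x). \tag{1-1}$$

Its semilocal theory uses constants $\eta>0$, $l_0$ and $l$ such that $\|F'(x_0)^{-1}F(x_0)\|\le\eta$ and

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le l_0\|x-x_0\|,\qquad \|F'(x_0)^{-1}(F'(x)-F'(y))\|\le l\|x-y\|. \tag{1-2}$$

The Newton–Kantorovich (NK) theorem [1], [2] gives convergence when $2l\eta\le1$. A solution exists already when $2l_0\eta\le1$, and the equation $\eta-t+l_0t^2/2=0$ shows that this is the limit of what any criterion can achieve.

Dubin [3] proved convergence under the condition $l_0\eta\le3-2\sqrt2$, which does not involve $l$. He observed that it improves on the NK condition beyond a critical value of the ratio of the two constants. Dropping $l$ thus costs a factor of about three in $\eta$. We ask whether there is a critical ratio of another kind, below which $l$ can be replaced by $l_0$ *at no cost*.

Section 2 shows that there is one in Hilbert space. Section 3 computes it on the line. Section 4 shows that there is none for the maximum norm, so that the positive results cannot follow from any majorization argument valid in all Banach spaces. Section 5 discusses the earlier criteria.

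## 2 Convergence theorem in Hilbert space

### 2.1 Normalization and the first integral

**The set $\Sigma(\kappa)$.** For $\kappa\ge1$, this set consists of the following conditions. The operator $F'(x_0)$ has a bounded inverse, $\|F'(x_0)^{-1}F(x_0)\|\le\eta$, the bounds (1-2) hold on the closed ball $\bar B(x_0,2\eta)\subset D_F$, and

$$2l_0\eta\le1,\qquad 2l\eta\le\kappa .$$

The last inequality follows from the preceding one if $l\le\kappa l_0$. The set $\Sigma(1)$ is covered by the NK theorem.

Replacing $F(x)$ by $(2\eta)^{-1}F'(x_0)^{-1}F(x_0+2\eta x)$, we may assume that $Y=X$, $x_0=0$ and, on the closed unit ball $\bar B$,

$$\|F(0)\|\le\tfrac12,\qquad\|F'(x)-I\|\le\|x\|,\qquad\|F'(x)-F'(y)\|\le\kappa\|x-y\|. \tag{2-1}$$

Integration along a radius gives

$$\|x-F(x)\|\le\tfrac12(1+\|x\|^2). \tag{2-2}$$

By (2-1), the modified Newton sequence $y_{k+1}=y_k-F(y_k)$, $y_0=0$, is majorized by $t_{k+1}=(1+t_k^2)/2$, $t_0=0$. It therefore converges to a zero $x_*\in\bar B$ of $F$.

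Let $X$ now be a Hilbert space, and put $\delta=1-\|x_*\|$. For a point $x$ with $\|x\|<1$, write

$$s=1-\|x\|,\quad e=\|x-x_*\|,\quad J=F'(x),\quad x_+=T(x),\quad d=x_+-x .$$

The subscripts $+$ and $k$ refer to the points $x_+$ and $x_k$. By (2-1),

$$\langle Ju,u\rangle\ge s\|u\|^2,\qquad\|J^{-1}\|\le1/s. \tag{2-3}$$

The linearization $L(y)=F(x)+J(y-x)=J(y-x_+)$ satisfies $\|L(y)-F(y)\|\le\kappa\|y-x\|^2/2$ on $\bar B$. Take $y=x_*$ here. Also integrate the first inequality of (2-3) from $x_*$ to $x$, using the concavity of $1-\|\cdot\|$. This gives

$$e_+\le\frac{\kappa e^2}{2s},\qquad e(s+\delta)\le2\|F(x)\|. \tag{2-4}$$

For the scalar polynomials $t-h-t^2/2$ with $0\le h\le1/2$, the quantity $\|F(x)\|-s^2/2$ is a first integral of the Newton sequence. We call its positive part the *defect*:

$$\Lambda=\max\{0,\ \|F(x)\|-s^2/2\}.$$

By (2-4) and the inequality $|s-\delta|\le e$,

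$$2\Lambda\le s\delta\quad\Longrightarrow\quad e\le s\quad\Longrightarrow\quad e_+\le\kappa e/2\ \text{ and }\ s\ge\delta/2. \tag{2-5}$$

For $\kappa=1$ the defect stays equal to zero, which is in essence the classical proof of the NK theorem. For $\kappa>1$ each step may create new defect, and it has to be controlled however small $\delta$ is.

### 2.2 Statement of the theorem

**Theorem 1.** There is an absolute constant $\kappa_0\in(1,2)$ with the following property. If $X$ is a Hilbert space and $\Sigma(\kappa_0)$ holds, then the Newton sequence is well-defined and converges to a zero $x_*$ of $F$. In the original variables, for all $k\ge0$,

$$\|x_k-x_0\|+\|x_k-x_*\|\le2\eta,\qquad\|x_{k+1}-x_*\|\le l\eta\,\|x_k-x_*\|. \tag{2-6}$$

If $2l_0\eta<1$, the convergence is quadratic.

In particular, $2l_0\eta\le1$ suffices whenever $l\le\kappa_0l_0$. The value of $\kappa_0$ obtained below is far too close to 1 to be of numerical use. The content of the theorem is that $\kappa_0$ depends neither on the dimension nor on how close $2l_0\eta$ is to 1.

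### 2.3 Proof of the theorem

Assume (2-1) with $\kappa=\sqrt{1+\varepsilon^2}$, where $0<\varepsilon\le10^{-5}$ will be fixed at the end. It suffices to prove that

$$s_k>0\quad\text{and}\quad e_k\le s_k\qquad\text{for all }k\ge0. \tag{2-7}$$

Indeed, this is the first bound in (2-6). The second follows from (2-4), where $\kappa$ may be replaced by $2l\eta$. If $2l_0\eta<1$, then $F'(x)^{-1}$ is uniformly bounded on $\bar B$, which gives quadratic convergence.

We use three lemmas. The first shows that the defect contracts up to a small error. The second finishes the proof once the defect is a small multiple of $\delta^2$. The third bounds the defect by a large multiple of $\delta^2$ after the initial stage, however long that stage is.

**Lemma 1.** (a) If $\|d\|<s$, then $\Lambda_+\le\max\{0,\,s\|d\|-s^2/2\}+\varepsilon^2\|d\|^2/4$.

(b) If $\Lambda\le s^2/4$, then $\|d\|\le3s/4$, $s_+\ge s/4$ and $\Lambda_+\le\Lambda+\varepsilon^2\|d\|^2/4$.

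(c) If $\Lambda\le s^2/4$ and $s\le1/2$, then $\Lambda_+\le\frac{15}{16}\Lambda+\varepsilon^2\|d\|^2/4$.

*Proof.* Let $\gamma=\|x\|+\|d\|-\|x_+\|\ge0$, so that $s_+=s-\|d\|+\gamma$. If $\|d\|<s$, then $\|F(x_+)\|\le\kappa\|d\|^2/2$. Since $\kappa-1\le\varepsilon^2/2$,

$$\|F(x_+)\|-\frac{s_+^2}2\le s\|d\|-\frac{s^2}2-\gamma(s-\|d\|)+\frac{\varepsilon^2\|d\|^2}4. \tag{2-8}$$

This proves (a), and (b) follows because $s\|d\|\le\|F(x)\|$.

In (c) we may assume, by (a), that $\|d\|>s/2$. Then $f=\|F(x)\|$ equals $s^2/2+\Lambda$. Let $a,b,c$ be the unit vectors in the directions of $-F(x)$, $d$ and $x$. From (2-2) we get $f\langle a,c\rangle\le s^2/2$, whence

$$\Lambda\le\tfrac12f\|a-c\|^2\le f\left(\|a-b\|^2+\|b-c\|^2\right).$$

From (2-3) we get $s\|d\|\le f\langle a,b\rangle=f-\frac12f\|a-b\|^2$. Furthermore,

$$\gamma=\frac{\|x\|\,\|d\|\,\|b-c\|^2}{\|x\|+\|d\|+\|x_+\|}\ge\frac{\|d\|\,\|b-c\|^2}4,\qquad\|d\|(s-\|d\|)\ge\frac{3s^2}{16}\ge\frac f4 .$$

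The first three terms on the right of (2-8) therefore add up to at most

$$\Lambda-\tfrac12f\|a-b\|^2-\tfrac1{16}f\|b-c\|^2\le\tfrac{15}{16}\Lambda.\qquad\square$$

**Lemma 2.** Suppose that $\delta>0$, $s_j\ge\delta/8$ and $\Lambda_j+\varepsilon^2s_j^2\le\delta^2/16$. Then (2-7) holds for all $k\ge j$.

*Proof.* We show by induction that $s_k\ge\delta/8$ and $\Lambda_k\le\delta^2/16$, which suffices by (2-5). Suppose this holds for the indices $j,\dots,k$. For these indices, (2-5) gives $e_i\le s_i$, $e_{i+1}\le0.6e_i$ and $s_i\ge\delta/2$. Hence $\Lambda_i\le s_i^2/4$, so Lemma 1(b) applies and $s_{k+1}\ge\delta/8$.

Also $\|d_i\|\le e_i+e_{i+1}\le1.6\cdot0.6^{\,i-j}s_j$. Thus $\sum_{i=j}^k\|d_i\|^2\le4s_j^2$, and $\Lambda_{k+1}\le\Lambda_j+\varepsilon^2s_j^2\le\delta^2/16$. $\square$

We next examine $F$ along the segment from $0$ to $x_*$, assuming $x_*\ne0$. Put $n=x_*/\|x_*\|$ and, for $0\le t\le1-\delta$,

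$$A(t)=F'(tn),\qquad\rho(t)=\langle A(t)n,n\rangle-(1-t)\ge0 .$$

Since $F(x_*)=0$,

$$\int_0^{1-\delta}\rho(t)\,dt=-\langle F(0),n\rangle-\frac{1-\delta^2}2\le\frac{\delta^2}2,\qquad-\langle F(tn),n\rangle\ge\frac{(1-t)^2-\delta^2}2. \tag{2-9}$$

If $\delta=0$, then $\rho\equiv0$ and $F(0)=-n/2$. As $\|I-A(t)\|\le t$, it follows that $A(t)n=(1-t)n$. Hence $x_k=(1-2^{-k})n$ and (2-7) holds. From now on, $\delta>0$.

For $v\perp n$ and $tn+v\in\bar B$, the bound (2-2) gives

$$-\langle F(tn+v),n\rangle\le\tfrac12\left((1-t)^2+\|v\|^2\right). \tag{2-10}$$

Let $w\perp n$ be a unit vector. Take $v=\pm\delta w$ in (2-10), linearize $F$ at $tn$, and compare with (2-9). This yields $\delta|\langle A(t)w,n\rangle|\le\delta^2+\kappa\delta^2/2\le2\delta^2$. The Cauchy–Schwarz inequality for the nonnegative form $\langle A(t)u,u\rangle-(1-t)\|u\|^2$ then gives

$$|\langle A(t)n,w\rangle|\le2\delta+2\sqrt{\rho(t)\langle A(t)w,w\rangle}. \tag{2-11}$$

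These estimates confine the iterates to a thin tube around the segment. Write

$$x=\tau n+v,\quad v\perp n,\qquad\sigma=1-\tau,\qquad W=\sqrt{\delta^2+\varepsilon\delta\sigma}.$$

**Lemma 3.** Suppose that $0<\sigma\le1$, $W\le10^{-5}\sigma$ and $\|v\|\le100W$. Then $s>0$ and

$$0.49\sigma\le\sigma_+\le0.51\sigma,\qquad\|v_+\|\le70W\le100W_+ .$$

If also $\sigma\le1/2$, then $\Lambda_+\le10^5W^2+\varepsilon^2\sigma^2/4$.

*Proof.* We have $\delta\le10^{-5}\sigma$, $\|v\|\le10^{-3}\sigma$, $0.999\sigma\le s\le\sigma$ and $e\le1.001\sigma$. By (2-4), $e_+\le0.503\sigma$. Therefore $q=\sigma-\sigma_+$ lies in $[0.49\sigma,1.51\sigma]$.

*The transversal component.* We claim that

$$\|v_+\|\le(6+109q/\sigma)W. \tag{2-12}$$

Assume $v_+\ne0$, and put $w=v_+/\|v_+\|$, $m=\langle Jw,w\rangle\ge0.999\sigma$ and $\varphi(t)=\langle A(t)n,w\rangle$. For $t\in[\tau,1-\delta]$ the Lipschitz condition gives $\langle A(t)w,w\rangle\le3m$. By (2-9) and (2-11), for $0<\Delta\le\sigma-\delta$,

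$$\int_\tau^{\tau+\Delta}|\varphi(t)|\,dt\le2\delta\Delta+\delta\sqrt{6m\Delta}. \tag{2-13}$$

Taking $\Delta=\sigma-\delta$ and using $F(x_*)=0$, we obtain $|\langle F(\tau n),w\rangle|\le5mW$.

We also need a pointwise bound on $\varphi(\tau)$. For $t\ge\tau$, the vector $(A(\tau)-A(t))n$ has norm at most $\kappa(t-\tau)$. Its components along $n$ and $w$ are $t-\tau+\rho(\tau)-\rho(t)$ and $\varphi(\tau)-\varphi(t)$. Since $\rho(\tau)\ge0$,

$$(\varphi(\tau)-\varphi(t))^2\le\varepsilon^2(t-\tau)^2+2(t-\tau)\rho(t).$$

Choose $\Delta=\min\{\sigma/2,\delta/\varepsilon\}$. The mean of the right side over $[\tau,\tau+\Delta]$ is at most $2\delta^2$, and $\delta^2/\Delta\le2W^2/\sigma$. Together with (2-13), this gives

$$|\varphi(\tau)|\le4\delta+W\sqrt{12m/\sigma}\le8mW/\sigma .$$

Now take the inner product of the identity $0=L(x_+)=L(\tau n)+qJn+Jv_+$ with $w$. As $\|x-\tau n\|=\|v\|$, we find

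$$m\|v_+\|\le5mW+\tfrac12\kappa\|v\|^2+q\left(8mW/\sigma+\kappa\|v\|\right).$$

This implies (2-12). In particular, $\|v_+\|\le171W$.

*The longitudinal component.* The point $y=\tau n+v_+$ lies in $\bar B$, and $L(y)=-qJn$. By (2-3) and (2-10),

$$sq\le-\langle L(y),n\rangle\le\tfrac12\left(\sigma^2+\|v_+\|^2+\kappa\|v_+-v\|^2\right)\le\tfrac12\sigma^2+6\cdot10^4W^2. \tag{2-14}$$

Hence $q\le0.51\sigma$, and (2-12) improves to $\|v_+\|\le70W$. Also $W_+\ge0.7W$, because $\sigma_+\ge0.49\sigma$.

*The defect.* If $\sigma\le1/2$, then $\frac12(\sigma^2-s^2)\le\sigma-s\le\|v\|^2/(2\tau)\le10^4W^2$. Using (2-14) and $\|v_+-v\|\le170W$, we get

$$s\|d\|\le sq+\frac{s\|v_+-v\|^2}{2q}\le\frac{s^2}2+10^5W^2 .$$

Since $\|d\|\le0.52\sigma<s$, Lemma 1(a) completes the proof. $\square$

We can now prove (2-7). Fix an integer $M$ with $3\cdot10^5(15/16)^M\le1/64$, and set

$$K=10^7\cdot4^M,\qquad\varepsilon=\frac1{100K},\qquad\kappa_0=\sqrt{1+\varepsilon^2}.$$

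If $K\delta\ge1/8$, then Lemma 2 applies with $j=0$, since $s_0=1$ and $\Lambda_0=0$. Assume therefore that $K\delta<1/8$.

*First stage.* We start with $\sigma_0=1$ and $v_0=0$. As long as $\sigma_k\ge K\delta$, we have $W_k^2\le2\sigma_k^2/K^2$, so Lemma 3 applies. Let $j\ge1$ be the first index with $\sigma_j<K\delta$.

The condition (2-7) is clear for $k=0$. For $1\le k<j$, both $\tau_k$ and $\sigma_k-\delta$ are at least $\sigma_k/2$, so

$$\|x_k\|+e_k\le1-\delta+\frac{2\|v_k\|^2}{\sigma_k}\le1-\delta+2\cdot10^4\,\delta\left(K^{-1}+\varepsilon\right)\le1 .$$

Thus (2-7) holds for all $k<j$. Since $K\delta\le\sigma_{j-1}\le3K\delta<1/2$, we have $W_{j-1}^2\le2\delta^2$, and Lemma 3 gives

$$K\delta/4\le s_j\le K\delta,\qquad\Lambda_j\le3\cdot10^5\delta^2 .$$

*Second stage.* We show by induction that, for $0\le i\le M$,

$$s_{j+i}\ge4^{-i-1}K\delta,\qquad\Lambda_{j+i}\le\left(3\cdot10^5\left(\tfrac{15}{16}\right)^i+\tfrac1{64}\right)\delta^2. \tag{2-15}$$

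Suppose (2-15) holds up to $i$. At each of the corresponding points, $2\Lambda\le s\delta$ and $\Lambda\le s^2/4$. By (2-5), the condition (2-7) holds there, and $e_{j+i}\le e_j\le K\delta$. Hence $s_{j+i}\le2K\delta<1/2$ and $\varepsilon^2s_{j+i}^2\le\delta^2/256$. Lemma 1(b),(c) now gives (2-15) for $i+1$, the error term being at most $\delta^2/1024$.

*Third stage.* At the index $j+M$ we have $s\ge\delta/8$, $\Lambda\le\delta^2/32$ and $\varepsilon^2s^2\le\delta^2/256$. Lemma 2 gives (2-7) for all the remaining indices. Theorem 1 is proved. $\square$

## 3 The case of the real line

**Theorem 2.** Let $X=\mathbb R$. If $\Sigma(\kappa)$ holds with $\kappa<3+\sqrt{10}$, then the Newton sequence is well-defined and converges to a zero of $F$. There is a function with $2l_0\eta=1$ and $l=(3+\sqrt{10})l_0$ whose Newton sequence enters a cycle of period two.

*Proof.* We exclude two-cycles and then deduce convergence, following the idea of Coppel's theorem on interval maps [4].

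Assume (2-1). The function $F$ is strictly increasing on $[-1,1]$. We may suppose that no iterate equals $x_*$ and, by symmetry, that $F(0)<0$. By (2-2) and (2-3),

$$a<T(a)\le\tfrac12(1+a)\quad\text{for }0\le a<x_*,\qquad T(b)<b\quad\text{for }x_*<b<1. \tag{3-1}$$

We claim that no pair $0\le a<x_*<b<1$ satisfies

$$T(a)\ge b\quad\text{and}\quad T(b)\le a. \tag{3-2}$$

Suppose that one does, and put $r=b-a$. Then (3-2) gives $F(b)-F(a)\ge r(F'(a)+F'(b))$. By (3-1), $r\le(1-a)/2$, so $F'(a)\ge1-a\ge2r$ and $F'(b)\ge1-b\ge r$.

Let $\theta=(\kappa-1)/(2\kappa)$. Bound $F'(x)$ by $F'(a)+\kappa(x-a)$ on $[a,a+\theta r]$, and by $F'(b)+\kappa(b-x)$ on the rest of $[a,b]$. Integration gives

$$F(b)-F(a)\le\theta rF'(a)+(1-\theta)rF'(b)+\frac{\kappa^2+1}{4\kappa}r^2 .$$

Comparing the two estimates, we obtain

$$\frac{\kappa^2+1}{4\kappa}\ge2(1-\theta)+\theta=\frac{3\kappa+1}{2\kappa}.$$

This means that $\kappa^2-6\kappa-1\ge0$, contrary to $1\le\kappa<3+\sqrt{10}$. The claim follows.

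Call an iterate *left* or *right* according to its position relative to $x_*$. We show by induction that the iterates stay in $[0,1)$, that the left ones increase, and that the right ones decrease.

If $x_k$ is right, let $x_i$ be the last left iterate before it. Then $T(x_i)\ge x_k$, so the claim gives $x_i<x_{k+1}<x_k$. If $x_k$ is left, then $x_k<x_{k+1}<1$ by (3-1). If, in this case, there is an earlier right iterate, the last such iterate $x_i$ satisfies $T(x_i)\le x_k$, and the claim gives $x_{k+1}<x_i$. This completes the induction.

If the sequence is eventually on one side, it converges. Its limit is then a zero, because $F(x_k)=F'(x_k)(x_k-x_{k+1})$. Otherwise the left and right iterates have limits $a\le x_*\le b<1$ with $T(a)=b$ and $T(b)=a$. By the claim, one of these limits equals $x_*$, and then both do.

For the example, let $\kappa=3+\sqrt{10}$, $F(0)=-1/2$ and

$$F'(x)=\begin{cases}1-x,&x\le\frac12,\\ \min\{\frac12+\kappa(x-\frac12),\ \frac14+\kappa(\frac34-x)\},&\frac12\le x\le\frac34,\\ \frac14,&x\ge\frac34.\end{cases}$$

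On the middle interval, $1-x\le F'(x)\le(3+\kappa)/8<3/2$. Hence (2-1) holds on the whole line. Integration gives $F(1/2)=-1/8$ and $F(3/4)=1/16$, so the Newton sequence is $0,\frac12,\frac34,\frac12,\frac34,\dots$ $\square$

## 4 The case of the maximum norm

Let $\ell_\infty^3$ denote $\mathbb R^3$ with the maximum norm.

**Theorem 3.** Suppose that $X$ has a subspace linearly isometric to $\ell_\infty^3$, as $C[0,1]$ and $L^\infty[0,1]$ do. For every $\kappa>1$ there are an operator $F:X\to X$ and a starting point for which (1-2) holds on all of $X$,

$$l\le\kappa l_0,\qquad2l_0\eta<1,$$

and the Newton sequence is well-defined but does not converge.

*Proof.* It suffices to treat $X=\ell_\infty^3$. Indeed, the Hahn–Banach theorem provides a projection $P$ of norm one onto the given subspace, and $F(Px)+x-Px$ extends the example with the same constants.

Choose $0<\beta\le1/2$ with $1+4\beta\le\kappa$. For $x=(t,y,z)$, let $F(x)=x-\Phi(x)$ and $x_0=0$, where

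$$\Phi(x)=\left(h+\tfrac12t^2-g_1(t-y),\ \ h+\tfrac12t^2-g_2(t),\ \ h+\psi(z)-g_3(z-t)\right). \tag{4-1}$$

Each $g_i$ will be nondecreasing, vanish on $(-\infty,0]$ and have a $\beta$-Lipschitz derivative. The functions $g_1,g_2$ create a small gap between $z$ and $t$. The function $g_3$ amplifies this gap relative to $1-t$, until $z$ is thrown into a cycle built into $\psi$.

The function $\psi$ has a 1-Lipschitz derivative, and

$$\psi(z)=\tfrac12z^2\ \ (z\ge0),\qquad\psi(z)=-20.5\ \ (|z+10|\le\tfrac12),\qquad\psi(z)=-10.5\ \ (z\le-19.5).$$

Such a function exists: on an interval of length $r$, a tent-shaped 1-Lipschitz derivative vanishing at both ends can produce any increment of modulus at most $r^2/4$.

*The constants.* Each component of $\Phi$ has the form $h+f(a)-g(a-b)$, where $a$ is a coordinate and $b$ is another coordinate or zero. Here $|f'(a)|\le|a|$, and $f'(a)=a$ for $a\ge0$. The $\ell_1$ norm of the gradient is at most $|f'(a)-g'|+g'$.

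If $g'=0$, this is at most $|a|$. Otherwise $2g'\le a-b$. The norm is then at most $\max\{a,2g'-a\}\le\max\{a,-b\}$ for $a\ge0$, and at most $|a|+2g'\le-b$ for $a<0$. Thus $\|\Phi'(x)\|\le\|x\|$. The gradient is also $(1+4\beta)$-Lipschitz from $\ell_\infty$ to $\ell_1$. We may therefore take $l_0=1$, $l=1+4\beta$ and $\eta=h$.

We first work with $h=1/2$. The Newton step reads $x_{k+1}=\Phi(x_k)+\Phi'(x_k)(x_{k+1}-x_k)$.

*Creating the gap.* Put $\alpha=\beta/64$, $\nu=\beta\alpha^2/4$ and

$$g_1'(w)=\beta\max\{0,\ \tfrac\alpha2-|w-\tfrac{3\alpha}2|\},\qquad g_2'(t)=\beta\max\{0,\ \tfrac18-|t-\tfrac12|\}.$$

Then $g_1=0$ on $(-\infty,\alpha]$, $g_1=\nu$ on $[2\alpha,\infty)$, and $g_2=\alpha$ on $[5/8,\infty)$. For any admissible $g_3$, direct calculation gives

$$x_1=\left(\tfrac12,\tfrac12,\tfrac12\right),\qquad x_2=\left(\tfrac34,\ \tfrac34-\tfrac52\alpha,\ \tfrac34\right),\qquad t_3=\tfrac78-4\nu,\quad t_3-y_3=\alpha-\nu,\quad z_3=\tfrac78 .$$

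By induction, for $k\ge3$ the functions $g_1,g_1'$ vanish at $t_k-y_k$, the quantity $u_k=1-t_k$ satisfies $u_{k+1}=u_k/2$, and $t_{k+1}-y_{k+1}=\alpha$.

Put $w_k=z_k-t_k$, so that $w_3=4\nu>0$. At every iterate the Jacobian is triangular, with diagonal entries $u_k$, $1$ and $1-\psi'(z_k)+g_3'(w_k)$.

*Amplifying the gap.* Where $z>0$ and $g_1=0$, the third component of $F$ minus the first equals $uw-w^2/2+g_3(w)$. Linearizing this expression, we find for $k\ge3$ and $z_k>0$ that

$$\left(u_k-w_k+g_3'(w_k)\right)\left(w_{k+1}-\tfrac12w_k\right)=\tfrac12w_kg_3'(w_k)-g_3(w_k). \tag{4-2}$$

Fix a $C^2$ function $\chi$ supported in $(-1/4,1/4)$ with $\chi(0)=0$ and $\chi'(0)=1$. Fix $c\in(0,1/10]$ with $c\max|\chi''|\le\beta/2$. For $w\ge0$ we shall take

$$g_3(w)=\frac\beta4w^2+\sum_{k=3}^Nc_kw_k^2\,\chi\!\left(\frac w{w_k}-1\right),\qquad|c_k|\le c. \tag{4-3}$$

Suppose that $0<w_{k+1}\le0.6w_k$ for $3\le k<N$. Then the terms of the sum have disjoint supports, so $0\le g_3''\le\beta$ for $w>0$, and $g_3$ is admissible. With $\lambda=1-\beta/2$ and $m_k=u_k/w_k-\lambda$, the third diagonal entry of the Jacobian is $w_k(m_k+c_k)$, and (4-2) becomes

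$$w_{k+1}=\frac{w_k}2\left(1+\frac{c_k}{m_k+c_k}\right). \tag{4-4}$$

We use (4-4) to define the data in (4-3) recursively. Note that $m_3>1$. As long as $m_k>c$, set $c_k=c^2/2$. Then $w_k/2<w_{k+1}\le0.6w_k$, as required, and

$$m_k-m_{k+1}=c_k\frac{m_k+\lambda}{m_k+2c_k}\in\left[\tfrac12c^2,\,c\right).$$

After finitely many steps we therefore reach an index $N$ with $0<m_N\le c$. As $c_N$ runs over $(-m_N,0)$, the value $w_{N+1}$ in (4-4) runs over $(-\infty,w_N/2)$. Choose $c_N$ in this interval so that $z_{N+1}=-10$. With $g_3$ defined by (4-3), the points just constructed are the Newton iterates, and the Jacobians at $x_0,\dots,x_N$ are invertible.

*The cycle.* Keep $g_1,g_2,g_3,\psi$ fixed, and take $h<1/2$ close to $1/2$. The iterates $x_0,\dots,x_{N+1}$ depend continuously on $h$. We may thus assume that

$$\tfrac58<t_3<1-\sqrt{1-2h},\qquad t_3-y_3<\alpha,\qquad|z_{N+1}+10|<\tfrac12 .$$

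For $k\ge3$ we again have $t_{k+1}-y_{k+1}=\alpha$. The numbers $t_k$ are then Newton iterates for $t-h-t^2/2$, and they increase to $1-\sqrt{1-2h}$. For $k\ge N+1$, the values $\psi'(z_k)$, $g_3(w_k)$ and $g_3'(w_k)$ vanish. Hence the Jacobian is invertible and $z_{k+1}=h+\psi(z_k)$. From the index $N+2$ on, $z_k$ alternates between $h-20.5$ and $h-10.5$. $\square$

## 5 Comparison with the Argyros and Dubin conditions

Argyros [5] weakened the NK condition to $(l_0+l)\eta\le1$. Argyros and Hilout [6] weakened it further to

$$\left(4l_0+\sqrt{l_0l}+\sqrt{l_0l+8l_0^2}\right)\eta\le4. \tag{5-1}$$

Later refinements, such as [7], measure the Lipschitz constant on a smaller set containing the iterates. The gap between the convergence regions of the Newton and modified Newton methods has also been studied for Hölder and more general moduli of continuity, where it is known as the «terra incognita» [8], [9].

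For every ratio $l/l_0>1$, the conditions of [5] and [6] are strictly stronger than $2l_0\eta\le1$. For example, at $l=6l_0$ the condition (5-1) allows $l_0\eta$ up to about $0.39$, whereas on the line Theorem 2 allows $1/2$. To our knowledge, Theorems 1 and 2 are the first criteria in terms of $l_0,l,\eta$ that reach the solvability bound $1/2$ for an interval of ratios. Theorem 3 shows that criteria valid in all Banach spaces cannot reach it at any ratio greater than 1, however the majorizing sequence is chosen.

The conditions of Gutiérrez and Hernández [10] and of Dubin [3] do not involve $l$. They therefore remain applicable for large ratios, where Theorems 1 and 2 no longer reach the bound $1/2$.

Let $\kappa_*(X)$ be the supremum of those $\kappa$ for which $\Sigma(\kappa)$ guarantees convergence in $X$. Our results read

$$\kappa_*(\ell_\infty^3)=1<\kappa_0\le\kappa_*(H)\le\kappa_*(\mathbb R)=3+\sqrt{10}$$

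for every nonzero Hilbert space $H$. The upper bound follows by extending the example of Section 3 with an orthogonal projection. We have not determined the exact value of $\kappa_*(H)$ for $\dim H\ge2$.
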